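# Optimal Self-Adaptive Methods for Split Common Null Point Problems and the One-Sided UMD Property

Claude

*Autonomous unpublished manuscript*

**Abstract:** A self-adaptive method for the split common null point problem uses the linear operator $T$ only through evaluations of $T$ and $T^*$. We ask when such a method can be as fast as the best method designed for $T$. All spaces are uniformly convex and uniformly smooth. When the domain has the one-sided martingale property UMD$^+$, we construct a shrinking method whose residual after $N$ iterations is bounded by a volume number of $T$ instead of its norm. The method is explicit on closed subspaces of $L_p$, $1<p<\infty$, and a restarted version converges strongly. For each operator with non-dense range in a Hilbert space, no deterministic method that knows $T$ and uses the same resolvents does better, apart from constant factors in the residual and in $N$. Conversely, if $E$ lacks UMD$^+$, then on some closed subspace of $L_2(E)$ no deterministic self-adaptive method is optimal in this sense.

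**Keywords:** split common null point; self-adaptive method; metric resolvent; strong convergence; oracle complexity; UMD space

## 1. Introduction

Let $E_1$ and $E_2$ be real Banach spaces, let $A:E_1\to2^{E_1^*}$ and $B:E_2\to 2^{E_2^*}$ be maximal monotone, and let $T:E_1\to E_2$ be bounded and linear. The Split Common Null Point Problem (SCNPP) asks for a point of

$$\Upsilon=A^{-1}0\cap T^{-1}(B^{-1}0).$$

In Hilbert spaces, Byrne et al. [1] proved weak convergence of the scheme

$$x_{n+1}=J^A_\lambda\big(x_n-\tau T^*(I-J^B_\lambda)Tx_n\big),\qquad 0<\tau<2/\|T\|^2 .$$

Takahashi and Takahashi [2] obtained strong convergence in Banach spaces by shrinking projections, again with a step size restricted by $\|T\|$. Step sizes that avoid this norm were developed for split feasibility by López et al. [3]. For $p$-uniformly convex and uniformly smooth spaces, Okeke, Jolaoso and Nwokoye [4] proposed the iteration

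$$\begin{cases}w_n=J^{-1}[Jx_n+\theta_nJ(x_n-x_{n-1})],\\ z_n=J^{-1}[Jw_n-\tau_nT^*J(I-Q_{r_n})Tw_n],\\ y_n=J^{-1}[\alpha_nJz_n+(1-\alpha_n)JR_{\lambda_n}z_n],\\ C_{n+1}=\{u\in C_n:\Delta_p(y_n,u)\le\Delta_p(z_n,u)\le\Delta_p(w_n,u)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases}$$

Here $\Delta_p$ and $\Pi$ are the Bregman distance and projection, and $\tau_n$ is computed from the current residual.

This removes $\|T\|$ from the step size, but not from the guarantee. The usual telescoping argument for shrinking projections gives a residual of order $\|T\|N^{-1/p}$ after $N$ steps. A method that knows $T$ can be much faster, for example when $T$ has low rank. This leads to a quantitative form of the question in [4].

**Problem 1.** *In which Banach spaces can one method, given no prior information about $T$, match for every $T$ the best method designed for that operator?*

Our answer, for uniformly convex and uniformly smooth spaces, uses Garling's property UMD$^+$ and the volume numbers $v_n(T)$ defined in Section 2.

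- If $E_1$ has UMD$^+$ and $\Upsilon$ meets a given ball of radius $D$, a self-adaptive method reaches residual $KDv_{cN}(T)$ in $N$ iterations. The constants depend only on $E_1$ (Theorem 1).
- If $E_2$ is a Hilbert space and $T$ has non-dense range, this is optimal up to the two constants among deterministic methods with fixed resolvent parameters (Theorem 3).
- A space $E$ has UMD$^+$ if and only if such optimal self-adaptive methods exist on all closed subspaces of $L_2(E)$ (Theorem 4). Thus the geometric hypotheses of [4] alone do not suffice.

We count evaluations of the operators, not arithmetic operations.

The closest rate results concern convex minimization. Bullins et al. [5] bound its oracle complexity by a sequential fat-shattering dimension and determine the $\ell_p/\ell_q$ rates up to logarithms; see [6] for efficient methods. Their general strategy is built for a given set of subgradients, which corresponds to knowing $T$. Our bounds need no such knowledge, lose no logarithm, and include rates faster than $1/N$. The idea that UMD-type inequalities govern adaptivity appears in the work of Foster et al. [7] on regret in online learning.

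Our explicit iteration is a relative of the analytic centre methods [8,9]. Other recent cutting-plane methods are given in [10,11], and [11] also stores a reference slack for each cut. The analysis uses pathwise martingale inequalities in the spirit of [12]. The lower bounds adapt the resisting oracles of Nemirovsky and Yudin [13]. The proof of Theorem 4 also uses weighted centroids, as in [14], and the Wills functional [15].

## 2. Preliminaries

We write $U_E$ for the closed unit ball of $E$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_L$ for the norm with unit ball $L$. The symbols $\gamma_j$ and $\varepsilon_j$ denote independent standard Gaussian variables and independent random signs, and $\gamma=(\gamma_j)$. We put $L_2(E)=L_2([0,1];E)$.

Let $J$ be a duality mapping with a power gauge, taken to be the identity on a Hilbert space. For fixed $\lambda,r>0$, the resolvent of $A$ is $R_\lambda=(J+\lambda A)^{-1}J$ and the metric resolvent of $B$ is $Q_r=(I+rJ^{-1}B)^{-1}$.

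**Definition 1.** A *cut at* $w\in E_1$ is a pair $(f,\rho)\in E_1^*\times(0,\infty)$. Its half-space is $\{x:\langle f,w-x\rangle\ge\rho\}$.

Given $w$, let $a$ and $b$ be the normalizations of $Jw-JR_\lambda w$ and $J(Tw-Q_rTw)$, a zero vector being left unchanged. The *residuals* at $w$ are

$$\rho_A(w)=\langle a,w-R_\lambda w\rangle,\qquad \rho_B(w)=\|Tw-Q_rTw\| .$$

Both vanish exactly when $w\in\Upsilon$. In a Hilbert space, $\rho_A(w)=\|w-R_\lambda w\|$. By monotonicity, $\Upsilon$ lies in the half-spaces of the cuts

$$(a,\rho_A(w))\quad\text{and}\quad(T^*b,\rho_B(w)),\tag{1}$$

where a pair with zero residual is omitted.

**Definition 2** ([16]). A space $E$ has UMD$^+$ if there is $\beta<\infty$ such that

$$\mathbb E\Big\|\sum_t\varepsilon_td_t\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_td_t\Big\|^2$$

for every $E$-valued martingale difference sequence $(d_t)$ on a finite probability space, with signs independent of $(d_t)$.

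The property passes to closed subspaces and, by Fubini's theorem, to $L_2(E)$. Every UMD space has it. Examples are the Lebesgue, Sobolev and Schatten spaces with $1<p<\infty$ [17].

**Definition 3.** For real $n\ge0$, the *volume number* of $T$ is

$$v_n(T)=\sup\Big(2^{-n}\operatorname{vol}_k\{(\langle g_j,Tx\rangle)_{j\le k}:x\in U_{E_1}\}\Big)^{1/k},$$

the supremum being over $k\ge1$ and $g_1,\dots,g_k\in U_{E_2^*}$.

This is a variant of the volume numbers in [18]. For a compact operator between Hilbert spaces with singular values $\sigma_j$, it is within absolute constant factors of $\sup_k k^{-1/2}(2^{-n}\sigma_1\cdots\sigma_k)^{1/k}$.

**Lemma 1.** *The following facts are known.*

*(I) (Urysohn [18]) A convex body $L\subset\mathbb R^k$ satisfies $\operatorname{vol}(L)^{1/k}\le Ck^{-1}\,\mathbb E\sup_{y\in L}\langle\gamma,y\rangle$, with $C$ absolute.*

*(II) ([17,18]) Each uniformly convex space $E$ has a constant $K_E$ with the following two properties. First, $\mathbb E\|\sum\gamma_jx_j\|\le K_E\,\mathbb E\|\sum\varepsilon_jx_j\|$ for all finite families in $E$. Second, if a convex body $L\subset\mathbb R^k$ is the image of $U_E$ under a bounded linear map, then some matrix $u$ satisfies*

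$$\mathbb E\|u\gamma\|_L\le1,\qquad \operatorname{vol}L\le K_E^k|\det u|.$$

*(III) (Pajor [19]) For $F\subset\{-1,1\}^k$, at least $\#F$ subsets $I\subset\{1,\dots,k\}$ are such that $F$ projects onto $\{-1,1\}^I$.*

*(IV) (Grünbaum; see [20]) For a log-concave probability density, a half-space whose boundary contains the mean has mass at most $1-1/e$.*

*(V) (Šidák [21]) If $|g_t|\le1$ for $t\le n$, then $\mathbb P(\max_t|\langle g_t,\gamma\rangle|\le2)\ge0.95^n$.*

The first part of (II) follows from finite cotype. The second is the $\ell$-position theorem for quotients of a $K$-convex space, combined with (I).

**Lemma 2.** *Let $E_2$ be uniformly convex. Then $v_n(T)\to0$. If $T$ has rank $k\geq1$, then $v_n(T)\le2\|T\|2^{-n/k}$. If $E_2$ is $s$-uniformly convex, then*

$$v_{2n}(T)\le C(E_2)\,e_n(T)\,n^{-1/s}\qquad(n=1,2,\dots),$$

*where $e_n(T)$ is the infimum of the radii for which $2^n$ balls cover $TU_{E_1}$.*

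**Proof.** The finite-rank bound follows from the definition. Covering $TU_{E_1}$ gives $v_{2n}(T)\le e_n(T)v_n(I_{E_2})$. If $E_2$ is $s$-uniformly convex, its dual has type $s/(s-1)$, so $\mathbb E\|\sum_{j\le k}\gamma_jg_j\|\le Ck^{1-1/s}$. By Lemma 1(I),

$$v_n(I_{E_2})\le C'\sup_k2^{-n/k}k^{-1/s}\le C''n^{-1/s}.$$

The dual of any uniformly convex space has nontrivial type, so the same argument proves the first assertion. □

## 3. Main Results

Throughout this section we assume the following.

(i) $E_1$ and $E_2$ are uniformly convex and uniformly smooth.

(ii) $T$ is bounded and linear, and $A$ and $B$ are maximal monotone.

(iii) The parameters $\lambda,r>0$ are fixed.

**Algorithm SSC (self-adaptive shrinking centre).** Given $x_0\in E_1$, $D>0$ and $N\geq1$, put $C_0=x_0+DU_{E_1}$. For $t=1,\dots,N$:

1. Choose $w_t\in C_{t-1}$ by the selection rule below.
2. Obtain $C_t$ by intersecting $C_{t-1}$ with the half-spaces of the cuts (1) at $w_t$.
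3. If $C_t=\emptyset$, stop and report failure.

A run that does not fail is called *complete*. In that case, discard the $\lceil N/4\rceil-1$ steps with the largest $\rho_A$, and likewise for $\rho_B$. Return any remaining point $\bar w$.

The selection rule sees only the cuts. We therefore describe it in the coordinates $(x-x_0)/D$, in which $C_0=U_{E_1}$. For a cut $(f_i,\rho_i)$ made at step $t(i)$, define its slack and its largest slack so far by

$$s_i(x)=\langle f_i,w_{t(i)}-x\rangle,\qquad m_{i,t}=\max_{t(i)\le j\le t}s_i(w_j).$$

For $m\ge0$ and $s>0$, let

$$\phi_m(s)=\begin{cases}-\log s,&s\ge m,\\ -\log m+(1-s/m)+\tfrac12(1-s/m)^2,&s<m.\end{cases}$$

Suppose first that $E_1$ is a closed subspace of $L_p(\mu)$, $1<p<\infty$. Define, pointwise on the measure space,

$$X_t=\max_{j\le t}|w_j|,\qquad S_t=\Big(\sum_{j<t}(w_{j+1}-w_j)^2\Big)^{1/2}.$$

Let $\psi_t$ be the even function with $\psi_t(0)=0$ whose derivative for $u\ge0$ is

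$$\psi_t'(u)=\begin{cases}u^{p-1}+S_t^{p-2}u,&p\ge2\quad(\text{with }0^0=1),\\ \big(u\max\{u,X_t\}\big)^{(p-1)/2},&p<2.\end{cases}$$

The rule is $w_1=0$ and

$$w_{t+1}=\arg\min_{x\in C_t}\Big\{N\int\psi_t(x)\,d\mu+\sum_{t(i)\le t}\phi_{m_{i,t}}(s_i(x))\Big\}.\tag{2}$$

The objective is continuous and strictly convex on the weakly compact convex set $C_t$, so the minimizer exists and is unique. For a general UMD$^+$ space, the rule is obtained by backward induction in Lemma 6.

We begin with an inequality for the barrier.

**Lemma 3.** *Let $s_1,\dots,s_n>0$ and $m_j=\max_{i\le j}s_i$. Then*

$$\log\frac{m_n}{s_1}+\frac1{2m_n^2}\sum_{j<n}(s_{j+1}-s_j)^2\le\frac32-\sum_{j<n}\phi_{m_j}'(s_j)(s_{j+1}-s_j).$$

**Proof.** The functions $\phi_{m_j}$ and $\phi_{m_{j+1}}$ have the same value and derivative at $s_{j+1}$. Also $\phi_{m_j}''\ge m_n^{-2}$ on $(0,m_n]$. Hence

$$\phi_{m_{j+1}}(s_{j+1})-\phi_{m_j}(s_j)\ge\phi'_{m_j}(s_j)(s_{j+1}-s_j)+\frac{(s_{j+1}-s_j)^2}{2m_n^2}.$$

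Sum over $j$, and use $\phi_{m_1}(s_1)=-\log s_1$ and $\phi_{m_n}(s_n)\le\frac32-\log m_n$. □

We aim at the following property of a complete run, with constants $c,K>0$.

**(V)** Every family of at least $N/4$ cuts made at distinct steps has a nonempty subfamily $I$ such that

$$\operatorname{vol}\{(\langle f_i,x\rangle)_{i\in I}:x\in U_{E_1}\}\ge2^{cN}\prod_{i\in I}\frac{\rho_i}K .$$

Given points $w_1,\dots,w_{N+1}$, put $h_t=w_t-w_{t+1}$, $m_i=m_{i,N+1}$ and

$$\mathcal S=\sum_i\Big[\log\frac{m_i}{\langle f_i,h_{t(i)}\rangle}+\frac1{2m_i^2}\sum_{t>t(i)}\langle f_i,h_t\rangle^2\Big],\qquad \mathcal G=\mathbb E_\gamma\Big\|\sum_{t\le N}\gamma_th_t\Big\|.$$

If $s_i(w_j)>0$ whenever $j>t(i)$, then all terms of $\mathcal S$ are nonnegative. There are at most $2N$ cuts, so Lemma 3 gives

$$\mathcal S\le3N-\sum_{t=2}^N\ \sum_{t(i)<t}\phi'_{m_{i,t}}(s_i(w_t))\,\langle f_i,h_t\rangle.\tag{3}$$

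**Lemma 4.** *Suppose that $s_i(w_j)\ge\rho_i/2$ whenever $j>t(i)$, that $\mathcal S\le MN$, and that $\mathcal G\le M$. Then (V) holds with constants depending only on $M$.*

**Proof.** Label the cuts of the given family by their steps, which form a set $F$. Let $\mathsf A$ be the $F\times N$ matrix with entries $a_{it}=\langle f_i,h_t\rangle/m_i$ and rows $a_i$. For $t\in F$, put

$$b_t=-\log a_{tt}+\tfrac12\sum_{i\in F,\,i<t}a_{it}^2 .$$

Since $\sum b_t\le\mathcal S$, the average of these numbers is at most $4M$.

Let $G_t=\mathrm{Id}+\sum_{i\in F,\,i<t}a_ia_i^\top$. The Cauchy–Schwarz inequality, applied with the $t$-th coordinate vector, gives

$$a_t^\top G_t^{-1}a_t\ge\frac{a_{tt}^2}{1+\sum_{i\in F,\,i<t}a_{it}^2}\ge e^{-2b_t}.$$

Put $\alpha=e^{-8M}$. The principal minor expansion, the rank-one determinant formula and Jensen's inequality yield

$$\sum_{I\subset F}\det(\mathsf A_I\mathsf A_I^\top)=\det(\mathrm{Id}+\mathsf A^\top\mathsf A)\ge\prod_{t\in F}(1+e^{-2b_t})\ge(1+\alpha)^{\#F}.$$

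Compare this with $\sum_I(\alpha/2)^{\#I}=(1+\alpha/2)^{\#F}$. With $\vartheta=(1+\alpha)/(1+\alpha/2)>1$, some $I$ of cardinality $k$ satisfies

$$\det(\mathsf A_I\mathsf A_I^\top)\ge(\alpha/2)^k\vartheta^{N/4}.$$

This excludes $I=\emptyset$.

The vector $Z=\sum\gamma_th_t$ lies in $2MU_{E_1}$ with probability at least $1/2$. The density of $(\langle f_i,Z\rangle)_{i\in I}$ is at most $(2\pi)^{-k/2}\det(\mathsf A_I\mathsf A_I^\top)^{-1/2}\prod_Im_i^{-1}$. Since $m_i\ge\rho_i/2$, the volume in (V) is at least

$$\vartheta^{N/8}\prod_{i\in I}\frac{\sqrt{\alpha/2}\,\rho_i}{4M}.\qquad\square$$

**Lemma 5.** *On a closed subspace of $L_p$, every complete run of rule (2) satisfies (V), with constants depending only on $p$.*

**Proof.** Define $w_{N+1}$ by (2), and write $w=w_{N+1}$, $S=S_{N+1}$, $X=X_{N+1}$. We first prove the pointwise inequality

$$\Sigma:=\sum_{t=2}^N\psi_{t-1}'(w_t)(w_{t+1}-w_t)\le C|w|^p-c'S^p.\tag{4}$$

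Here and below, $C,c'>0$ depend only on $p$.

*Case $p\ge2$.* Put $S_0=h_0=0$. For $1\le t\le N$,

$$|w_t|^{p-2}w_t(w_{t+1}-w_t)\le\tfrac1p(|w_{t+1}|^p-|w_t|^p)-c'|h_t|^p,$$

$$S_{t-1}^{p-2}w_t(w_{t+1}-w_t)=\tfrac12S_{t-1}^{p-2}(w_{t+1}^2-w_t^2-h_t^2).$$

Since $S_{t+1}\le S_{t-1}+|h_{t-1}|+|h_t|$, we also have

$$S_{t+1}^p-S_t^p\le\tfrac p2S_{t+1}^{p-2}h_t^2\le C\big(S_{t-1}^{p-2}h_t^2+|h_{t-1}|^p+|h_t|^p\big).$$

The sequence $S_t$ is nondecreasing and $w_1=0$. Summation by parts therefore gives $\Sigma\le\frac1p|w|^p+\frac12S^{p-2}w^2-c'S^p$. Young's inequality proves (4).

*Case $p<2$.* We may assume $X>0$. Put $a=(1+p)/2$ and $\tilde\psi_t=\psi_t-(\frac1a-\frac1p)X_t^p$. Then $\tilde\psi_t(u)=|u|^p/p$ for $|u|\ge X_t$. Consequently $\tilde\psi_t$ and $\tilde\psi_{t+1}$ have the same value and derivative at $w_{t+1}$. Moreover, $\psi_t''\ge(a-1)X^{p-2}$ almost everywhere on $[-X,X]$. Telescoping as in Lemma 3 gives

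$$\Sigma\le\tfrac1aX^{p-a}|w|^a-\big(\tfrac1a-\tfrac1p\big)X^p-\tfrac{a-1}2X^{p-2}S^2.$$

Now (4) follows from Young's inequality and $S^p\le X^p+X^{p-2}S^2$.

For $2\le t\le N$, test the optimality condition for $w_t$ at $w_{t+1}\in C_{t-1}$. The barriers with parameters $m_{i,t-1}$ and $m_{i,t}$ have the same derivative at $s_i(w_t)$, so

$$0\le N\int\psi'_{t-1}(w_t)(w_{t+1}-w_t)\,d\mu+\sum_{t(i)<t}\phi'_{m_{i,t}}(s_i(w_t))\langle f_i,h_t\rangle.$$

Together with (3), (4) and $\|w\|\le1$, this gives $\mathcal S+c'N\|S\|_p^p\le(3+C)N$. By Fubini's theorem, $\mathcal G\le\|\gamma_1\|_p\|S\|_p$. Lemma 4 now applies. □

**Lemma 6.** *If $E_1$ has UMD$^+$, then for each $N$ there is a deterministic selection rule under which every complete run satisfies (V). The constants depend only on $E_1$.*

**Proof.** Take the constants of Lemma 4 for $M=3+2\beta K_{E_1}$.

A *move* is a list of at most two triples $(f,\rho,\tau)$ with $\rho>0$, each carrying the half-space $\{x:\langle f,x\rangle\le\tau\}$. The move is *admissible at* $w$ if $\langle f,w\rangle>\tau+\rho/2$ for all its triples. This is a weakly open condition on $w$. Actual cuts at $w$, with $\tau=\langle f,w\rangle-\rho$, form an admissible move.

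A *record* $P$ is a sequence of at most $N$ moves. Let $C(P)$ be the part of $U_{E_1}$ lying in all its half-spaces. Call $P$ *bad* if $C(P)\ne\emptyset$ and one of the following holds:

- $P$ has length $N$ and violates (V);
- $P$ is shorter, and for every $w\in C(P)$ some move admissible at $w$ extends $P$ to a bad record.

If the empty record is not bad, we can choose each $w_t$ so that the record never becomes bad. This is the required rule. Suppose, then, that the empty record is bad.

We assign a point $y(P)\in C(P)$ to every bad record by backward induction. At length $N$ the choice is arbitrary. For shorter $P$, weak compactness provides finitely many bad extensions $P_j$ whose admissibility sets cover $C(P)$. Take a continuous partition of unity $(\chi_j)$ subordinate to these sets on the polytope $\operatorname{conv}\{y(P_j)\}\subset C(P)$. Brouwer's theorem gives a point

$$y=\sum_j\chi_j(y)\,y(P_j).$$

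Put $y(P)=y$, and pass from $P$ to $P_j$ with probability $\chi_j(y)$.

Starting from the empty record, the assigned points form a martingale $w_1,\dots,w_{N+1}$ in $U_{E_1}$ on a finite probability space. Move $t$ is admissible at $w_t$, and all later points lie in its half-spaces. Hence $s_i(w_j)>\rho_i/2$ for $j>t(i)$.

The double sum in (3) has mean zero, so $\mathbb E\mathcal S\le3N$. Lemma 1(II) and UMD$^+$ give $\mathbb E\mathcal G\le2\beta K_{E_1}$. Some path therefore has $\mathcal S/N+\mathcal G\le M$. By Lemma 4 its record satisfies (V), although it is bad. This is a contradiction. □

**Theorem 1.** *Assume (i)–(iii), and let $E_1$ have UMD$^+$. There are $c,K>0$, depending only on $E_1$, such that every complete run of Algorithm SSC returns a point with*

$$\rho_A(\bar w)\le KD\,v_{cN}(I_{E_1}),\qquad\rho_B(\bar w)\le KD\,v_{cN}(T).\tag{5}$$

*The run is complete whenever $\Upsilon$ meets $C_0$. On closed subspaces of $L_p$, $1<p<\infty$, one may use rule (2), and the constants then depend only on $p$.*

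**Proof.** Normalize $C_0=U_{E_1}$. Suppose that at least $N/4$ steps have $\rho_B(w_t)>Kv_{cN}(T)$. Their cuts have normals $T^*b$ with $\|b\|=1$, so (V) contradicts the definition of $v_{cN}(T)$. Thus there are at most $\lceil N/4\rceil-1$ such steps, and all are discarded. The argument for $\rho_A$ is the same. Finally, $\Upsilon\cap C_0\subset C_t$ for all $t$. □

Restarting removes the need to know $D$ and gives strong convergence.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $\Upsilon\ne\emptyset$ and $d=\operatorname{dist}(x_0,\Upsilon)$. Fix positive numbers $\eta_j\downarrow0$ and start with $\underline d=0$. At stage $j\ge1$, run Algorithm SSC with centre $x_0$, $N=2^j$ and $D=\underline d+\eta_j$. After a failure, set $\underline d=D$ and repeat the stage. Otherwise call the output $x_j$.*

*Then $x_j$ converges strongly to the point of $\Upsilon$ nearest to $x_0$. It satisfies (5) with $N=2^j$ and $D\le d+\eta_j$, and it is obtained within $2^j(2+d/\eta_j)$ iterations in total.*

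**Proof.** A failure implies $D<d$, so $\underline d\le d$ throughout. Hence at most $d/\eta_j$ failures occur up to stage $j$. This proves the quantitative statements. By Lemma 2, both residuals tend to zero.

Put $y_j=R_\lambda x_j$. This sequence is bounded, because $\langle Jx_j-Jy_j,y_j-z\rangle\ge0$ for $z\in\Upsilon$. Therefore $\langle Jx_j-Jy_j,x_j-y_j\rangle\to0$. Uniform convexity gives $x_j-y_j\to0$, and uniform smoothness gives $Jx_j-Jy_j\to0$. Also $J(Tx_j-Q_rTx_j)\to0$.

Maximal monotone graphs are sequentially weak–strong closed, so every weak cluster point of $(x_j)$ lies in $\Upsilon$. Since $\limsup\|x_j-x_0\|\le d$, uniform convexity completes the proof. □

We now turn to optimality.

**Definition 4.** Let $E_2=H$ be a Hilbert space and let $A=0$. A *method* is a deterministic procedure that makes a bounded number of calls and returns a point $x\in E_1$.

- An *informed* method knows $T$. A call evaluates $Q_r$ at any chosen point.
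- A *self-adaptive* method does not know $T$. A call evaluates $Q_r$, $T$ or $T^*$ at any chosen point.

The *error for* $T$ is the supremum of $\rho_B(x)$ over all $B$ for which $\Upsilon$ meets $U_{E_1}$. Let $\mathcal E_n(T)$ be the infimum of the errors of informed methods with $n$ calls.

We say that *self-adaptivity is free on* $E_1$ if there is an integer $\Lambda$ with the following property. For each $n\ge1$, one self-adaptive method with $\Lambda n$ calls has error at most $\Lambda\mathcal E_n(T)$ for all $T:E_1\to\ell_2$ with non-dense range.

The next lemma builds a resolvent from a list of affine constraints.

**Lemma 7.** *Let $e\in H$ be a unit vector, let $P$ be the projection onto a nonempty closed convex subset of $e^\perp$, and let $\eta>0$. Let $\ell_1,\dots,\ell_M$ be affine functions whose gradients $u_i\perp e$ satisfy $\sum\langle u_i,y\rangle^2\le\|y\|^2$ for all $y$. Put*

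$$\pi_i(y)=\max\{0,\ell_1(Py),\dots,\ell_i(Py)\}.$$

*There is a maximal monotone $B$ with the following properties.*

*(a) If $Py=y$ and $\pi_M(y)=0$, then $0\in By$.*

*(b) If $y\perp e$ and $\pi_M(y)\ge\eta$, then $\|y-Q_ry\|\ge\eta/2$.*

*(c) If $\pi_i(y)=\pi_M(y)$, then $Q_ry$ can be computed without $\ell_{i+1},\dots,\ell_M$.*

**Proof.** Put $k_i=\pi_i-\pi_{i-1}$ and

$$Gy=Py-\sum_ik_i(y)u_i+\min\{\pi_M(y),\eta\}\,e.$$

The map $(s,t)\mapsto(\max\{s,t\},\min\{s,t\})$ is nonexpansive on $\mathbb R^2$. It sends $(\pi_{i-1},\ell_i)$ to $(\pi_i,\ell_i-k_i)$, where $\ell_i$ is evaluated at $Py$. Writing $\Delta$ for the difference of values at two points and summing over $i$, we obtain

$$(\Delta\pi_M)^2+\sum(\Delta\ell_i-\Delta k_i)^2\le\sum(\Delta\ell_i)^2.$$

Consequently,

$$\|\Delta G\|^2\le\|\Delta P\|^2-2\sum\Delta k_i\Delta\ell_i+\sum(\Delta k_i)^2+(\Delta\pi_M)^2\le\|\Delta P\|^2.$$

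So $G$ is nonexpansive, and $(I+G)/2$ is the resolvent $Q_r$ of a maximal monotone operator [22]. Properties (a)–(c) follow from the formula for $G$. □

**Theorem 3.** *Let $E_1$ satisfy (i). There is $\kappa>0$, depending only on $E_1$, such that every bounded operator $T$ from $E_1$ into a Hilbert space with non-dense range satisfies*

$$\mathcal E_n(T)\ge\kappa\,v_{20n}(T)\qquad(n\ge1).$$

**Proof.** *Step 1: a box.* Take a unit vector $e\perp\operatorname{ran}T$. Take $g_1,\dots,g_k$ giving a positive volume $V$ in Definition 3. Projecting them onto $e^\perp$ and orthonormalizing does not decrease the volume. We may thus assume that they are orthonormal and orthogonal to $e$.

Write $y_j=\langle y,g_j\rangle$ and $L=\{((Tx)_j)_j:x\in U_{E_1}\}$. After a rotation of the $g_j$, the matrix in Lemma 1(II) can be taken diagonal, with entries $\tau_j>0$ and $\prod\tau_j\ge V/K_{E_1}^k$. Put

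$$\eta=\frac1{32}\Big(32^{-2(n+1)}\prod_j\tau_j\Big)^{1/k},\qquad q_j=\max\{0,\lfloor\log_{32}(\tau_j/\eta)\rfloor\},\qquad\mu_q=\frac{32^q\eta}8.$$

Then $\sum q_j\ge2(n+1)$.

Jensen's inequality gives $\mathbb E\|(\varepsilon_j\tau_j)\|_L\le\sqrt{\pi/2}$. Hence more than half of all sign vectors satisfy $(\varepsilon_j\tau_j)\in3L$. By Lemma 1(III), these sign vectors project onto the full cube for two complementary sets of coordinates. One of the two sets has $\sum q_j\ge n+1$. Remove its indices with $q_j=0$ and call the result $I$.

Since $2\mu_{q_j}\le\tau_j/4$ for $j\in I$, the projection of $L$ onto $\mathbb R^I$ contains the box $\prod_I[-2\mu_{q_j},2\mu_{q_j}]$. Let $P$ project onto $\{y\perp e:|y_j|\le2\mu_{q_j}\text{ for }j\in I\}$.

*Step 2: the answers.* We construct the affine functions of Lemma 7 while the method runs. Treat the image under $T$ of the output as query $n+1$, and add dummy queries if necessary. Replace each query by its projection under $P$.

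We proceed in rounds $q=\max_Iq_j,\dots,1$. In round $q$, every $j\in I$ with $q_j\ge q$ is used once, one coordinate for each query. Put $a_{jq}=\frac12\,4^{q-q_j}$. Each coordinate has a centre $c_j$, initially zero. If $j$ will next be used in round $q$, set

$$\Phi_j(y)=a_{jq}|y_j-c_j|+\mu_q/4.$$

At a query $y$ in round $q$, choose the coordinate $j$ with the largest $\Phi_j(y)$ among those still to be used in this round. Move $c_j$ away from $y_j$ by $\mu_q/(2a_{jq})$. Append the two affine functions whose maximum is

$$\theta(y')=a_{jq}|y_j'-c_j^{\rm new}|-\mu_q/4.$$

Then $\theta(y)=\Phi_j^{\rm old}(y)\ge\mu_q/4\ge\eta$, and $\theta\le\Phi_j^{\rm old}$ everywhere. If $q>1$, we also have everywhere

$$\Phi_j^{\rm new}=\tfrac14\theta+\tfrac9{128}\mu_q\le\max\{\theta,\mu_q/4\}\le\Phi_j^{\rm old}.\tag{6}$$

So every function appended later for a coordinate $j'$ is bounded by the current $\Phi_{j'}$.

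Let $\pi$ be the maximum at $y$ of the functions appended so far. We claim that $\Phi_{j'}(y)\le\pi$ for every $j'$ that has a use remaining. There are three cases.

- If $j'$ is still to be used in round $q$, the claim follows from the choice of $j$.
- If $j'$ has been used in round $q$, it follows from (6).
- If $q_{j'}<q$, then $\Phi_{j'}(y)\le\frac54\mu_{q_{j'}}\le\mu_q/4\le\pi$.

By Lemma 7(c), the query can therefore be answered at once.

*Step 3: the solution.* The gradient condition of Lemma 7 holds because $2\sum_qa_{jq}^2\le8/15$ for each $j$.

The first move of $c_j$ has length $\mu_{q_j}$, and each further move is eight times shorter than the previous one. The final centres therefore lie in the box. Choose $z\in U_{E_1}$ such that $Tz$ has these coordinates. Each $\theta$ from round $q$ satisfies $\theta(Tz)\le\mu_q/14-\mu_q/4<0$, so $z\in\Upsilon$.

By Lemma 7(b), the residual of the output is at least

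$$\frac\eta2\ge\frac{(2^{-20n}V)^{1/k}}{64K_{E_1}}.$$

Taking the supremum over $k$ and the $g_j$ proves the theorem. □

**Remark 1.** Adding one dimension to $H$ makes the range non-dense without changing $v_n(T)$. The hypothesis cannot simply be dropped. For the identity of $\ell_2$, Halpern's iteration has residual $O(1/n)$ [23], while $v_n$ has order $n^{-1/2}$.

We can now answer Problem 1.

**Theorem 4.** *A uniformly convex and uniformly smooth space $E$ has UMD$^+$ if and only if self-adaptivity is free on every closed subspace of $L_2(E)$.*

**Proof.** Closed subspaces of $L_2(E)$ inherit uniform convexity, uniform smoothness and UMD$^+$. So if $E$ has UMD$^+$, the conclusion follows from Theorems 1 and 3 with $N=\lceil20n/c\rceil$.

Suppose that $E$ lacks UMD$^+$. It suffices to find, for each $\Lambda$, a subspace $Y$ on which Definition 4 fails with the constant $\Lambda$. Indeed, the $\ell_2$-sum of these spaces embeds isometrically in $L_2(E)$. A method on the sum gives one on each summand by composing $T$ with the coordinate projection, and this does not change $\mathcal E_n(T)$.

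Put $s=1/(20\Lambda)$, and choose $\Gamma$ with

$$(1+3/s)/\sqrt\Gamma<0.4/\Lambda.\tag{7}$$

*Step 1: the subspace.* There are nonzero martingale differences $d_1,\dots,d_k$, each of mean zero, with

$$\Big\|\sum d_t\Big\|_2\le1,\qquad\Big\|\sum\varepsilon_td_t\Big\|_2\ge\Gamma.$$

Represent them as functions $d_t(\xi_1,\dots,\xi_t)$ of independent uniform variables. The norm $\delta\mapsto\|\sum\varepsilon_t\delta_td_t\|_2$ on $\mathbb R^k$ is invariant under sign changes. A supporting functional at $(1,\dots,1)$ thus provides weights $\omega_t\ge0$ of sum one such that

$$\Big\|\sum\varepsilon_t\delta_td_t\Big\|_2\ge\Gamma\sum\omega_t|\delta_t|\qquad(\delta\in\mathbb R^k).\tag{8}$$

For a large integer $M$, put $N_t=\lfloor\omega_tM\rfloor+1$ and $N=\sum N_t>M$. Identify the pairs $(t,j)$ with $j\le N_t$, in lexicographic order, with $1,\dots,N$.

A *node* is a nonempty sequence of at most $N$ positive integers. A *branch* $b$ is a node of length $N$, and $b|i$ is its initial segment of length $i$. Realize on $[0,1]$ independent variables $\theta_t$, uniform on $\{1,\dots,N_t\}$, together with an independent uniform variable $\xi_\nu$ for each node $\nu$. Put

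$$\xi^b_t=\xi_{b|(t,\theta_t)},\qquad x_{b|(t,j)}=\mathbf 1_{\{\theta_t=j\}}\,d_t(\xi_1^b,\dots,\xi_t^b).$$

The second expression depends on $b$ only through the node $b|(t,j)$. Let $Y\subset L_2(E)$ be the closed span of all the $x_\nu$.

Each $x_\nu$ has mean zero in the variable $\xi_\nu$. Conditioning on the $\theta_t$ and on the variables along an initial segment therefore fixes the $x_\nu$ on that segment and annihilates all others. Hence the coefficient functionals $f_\nu\in Y^*$ exist and satisfy $\|f_\nu\|\le2/\|x_\nu\|$. They are uniformly bounded, so they tend weak$^*$ to zero as the last entry of $\nu$ tends to infinity.

For a fixed branch, the variables $\theta_t$ and $\xi_t^b$ are all independent. Thus $z_b=\sum_ix_{b|i}$ lies in $U_Y$, and $f_{b|i}(z_b)=1$ for all $i$. For any $x\in U_Y$, conditioning along $b$ shows that the coefficients $\alpha_{tj}=f_{b|(t,j)}(x)$ satisfy

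$$\Big\|\sum_t\alpha_{t\theta_t}d_t\Big\|_2\le1,\tag{9}$$

with $(\theta_t)$ independent of $(d_t)$.

Let $\bar\alpha_t$ and $\delta_t$ be the mean and the mean absolute deviation of $\alpha_{t\theta_t}$. Each martingale difference in (9) has norm at most $2$. So $|\bar\alpha_t|$ and $\delta_t$ are at most $K_0=2/\min_t\|d_t\|_2$.

Subtract from the sum in (9) the same sum with an independent copy of $(\theta_t)$. The resulting coefficients are independent and symmetric, with mean absolute values at least $\delta_t$. Jensen's inequality and (8) give $\sum\omega_t\delta_t\le2/\Gamma$. Therefore

$$\sum_{t,j}|\alpha_{tj}-\bar\alpha_t|\le2M/\Gamma+kK_0.\tag{10}$$

*Step 2: self-adaptive methods are slow.* Consider a self-adaptive method with $N-1$ calls, and treat its output as the argument of an $N$-th call, made to $T$. Fix a unit vector $e\in\ell_2$. On receiving the $i$-th argument, make two choices.

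- Choose a unit vector $e_i$ orthogonal to $e,e_1,\dots,e_{i-1}$ and to all arguments in $\ell_2$ received so far.
- Extend the branch to $b|i$, and choose $f_i\in Y^*$ that vanishes on all arguments in $Y$ received so far and satisfies $\|f_i-f_{b|i}\|\le1/(2N)$.

The second choice is possible by weak$^*$ convergence and the Hahn–Banach theorem, since these arguments span a finite-dimensional space.

Define $Tx=\sum_{i\le N}f_i(x)e_i$. Define $B$ by Lemma 7, with $\ell_i(y)=\frac12-\langle y,e_i\rangle$, $\eta=\frac12$ and $P$ the projection onto $e^\perp$. The $i$-th answer depends only on the choices made up to that call. For $Q_r$ this follows from Lemma 7(c), because $\ell_j(Py)=\frac12$ for all $j\ge i$.

Since $f_i(z_b)\ge\frac12$ for all $i$, we have $z_b\in\Upsilon\cap U_Y$. The output $x$ has $f_N(x)=0$, so $\rho_B(x)\ge\frac14$.

*Step 3: an informed method is fast for this $T$.* Identify the span of the $e_i$ with $\mathbb R^N$, and let $L=TU_Y$. Let $\Pi$ be the orthogonal projection that averages the coordinates in each of the $k$ blocks. For large $M$, the bounds of Step 1 give

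$$|\Pi y|\le K_0\sqrt N+1,\qquad\|y-\Pi y\|_1\le3N/\Gamma\qquad(y\in L).$$

Let $\mathfrak m$ be the measure with the log-concave density $(2\pi s^2)^{-N/2}\exp(-\operatorname{dist}(u,L)^2/2s^2)$. For a bounded set $G$, put

$$W(G)=\mathbb E\exp\sup_{y\in G}\big(\langle\gamma,y\rangle-|y|^2/2\big).$$

Since $\Pi\gamma$ and $\gamma-\Pi\gamma$ are independent,

$$\mathfrak m(\mathbb R^N)=W(L/s)\le W(\Pi L/s)\,W((I-\Pi)L/s).$$

A $k$-dimensional cube of half-side $\varrho$ has $W\le(1+\varrho)^k$, so the first factor is $e^{o(N)}$ as $M\to\infty$. For the second factor, use

$$\langle\gamma,y\rangle-\tfrac12|y|^2\le a\|y\|_1+\tfrac12\sum_i(|\gamma_i|-a)_+^2,\qquad\mathbb Ee^{(|\gamma_1|-a)_+^2/2}\le1+1/a,$$

with $a=\sqrt\Gamma$. Put $n=\lfloor(N-1)/\Lambda\rfloor$. By (7), once $M$ is large, independently of the method in Step 2,

$$\log\mathfrak m(\mathbb R^N)\le(1+3/s)N/\sqrt\Gamma+o(N)<0.4\,n.\tag{11}$$

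Now let $B$ be any maximal monotone operator for which there is a solution $z\in U_Y$. The informed method keeps a convex set, initially $\mathbb R^N$, and computes its $\mathfrak m$-centroid $u$.

Suppose that $\operatorname{dist}(u,L)\le2s$ and $\|u-Q_ru\|\le2s$. The method then returns $x\in U_Y$ with $|Tx-u|\le2s$. Since $I-Q_r$ is nonexpansive, $\rho_B(x)\le4s$.

Otherwise, either the projection onto $L$ or the resolvent gives $g\in\mathbb R^N$ with $|g|\le1$ and $\langle g,u-Tz\rangle>2s$. The method intersects its set with $\{u':\langle g,u'-u\rangle\le0\}$ and repeats.

After $n$ such cuts, the remaining set would contain $Tz+\{v:|\langle g_t,v\rangle|\le2s\text{ for all }t\le n\}$. The density of $\mathfrak m$ dominates the Gaussian density with mean $Tz$ and covariance $s^2\,\mathrm{Id}$. Lemma 1(IV) and (V) would give

$$0.95^n\le(1-1/e)^n\,\mathfrak m(\mathbb R^N),$$

which contradicts (11). Hence $\mathcal E_n(T)\le4s=1/(5\Lambda)$.

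Thus every self-adaptive method with $\Lambda n$ calls has error at least $\frac14>\Lambda\mathcal E_n(T)$ for some finite-rank $T$. □

**Corollary 1.** *For some $p$, there is a $p$-uniformly convex and uniformly smooth space on which self-adaptivity is not free.*

**Proof.** Bourgain [24] constructed a superreflexive Banach lattice without UMD. A space is UMD if both it and its dual have UMD$^+$ [16]. So some superreflexive lattice $E$ lacks UMD$^+$.

Renorm $E$ to be $s$-convex and $p$-concave with constants one, where $1<s\le2\le p<\infty$. Then $L_2(E)$ has the same properties, so it is $p$-uniformly convex and uniformly smooth [25, Sections 1.d and 1.f]. Apply Theorem 4. □

## 4. Applications

### 4.1. Application to Minimization Problems

Let $\xi:E_2\to\mathbb R$ be convex and $1$-Lipschitz, and consider the minimization of $\xi(Tx)$ over $U_{E_1}$.

**Theorem 5.** *Let the spaces and constants be as in Theorem 1, and let $\epsilon>Kv_{cN}(T)$. Run Algorithm SSC from $C_0=U_{E_1}$ with the cuts $(T^*g_t,\epsilon)$, where $g_t\in\partial\xi(Tw_t)$. Then the query point with the smallest objective value is an $\epsilon$-minimizer.*

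*In particular, for $1<p\le q\le2$, a convex $1$-Lipschitz function on $\ell_q$ can be minimized over $U_{\ell_p}$ with error $O_p(N^{-(1/p-1/q+1/2)})$ in $N$ queries.*

**Proof.** By (V) and the choice of $\epsilon$, the run cannot be complete. A minimizer $z$ therefore violates some cut. At that step,

$$\xi(Tw_t)-\xi(Tz)\le\langle T^*g_t,w_t-z\rangle<\epsilon.$$

For the second assertion, let $p',q'$ be the conjugate exponents. Let $G$ be a matrix with $k$ rows in $U_{\ell_{q'}}$, and list its nonzero columns $a_i$ by decreasing length. Minkowski's inequality gives $\sum|a_i|^{q'}\le k\tau^{q'}$, where $\tau=k^{1/2-1/q'}$. Hence $\sum_{i\le k}|a_i|^2\le k\tau^2$, and $|a_i|\le\tau$ for $i>k$.

The matrix $u=(\mathrm{Id}+\tau^{-2}\sum_{i\le k}a_ia_i^\top)^{-1/2}$ thus satisfies $\det u\ge2^{-k/2}$ and $|ua_i|\le\min\{|a_i|,\tau\}$. Apply Lemma 1(I) to $uGU_{\ell_p}$ to get

$$\operatorname{vol}(GU_{\ell_p})^{1/k}\le\frac{C(p)}k\Big(\sum_i|ua_i|^{p'}\Big)^{1/p'}\le C(p)\,k^{-(1/p-1/q+1/2)}.$$

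Multiplying by $2^{-cN/k}$ and maximizing over $k$ finishes the proof. □

This removes the logarithmic factors from the upper bound of [5] in this range. The endpoint $p=1$, treated there, is not covered here.

### 4.2. Application to Smoothing Operators

Let $E_1=W^{m,p}((0,1)^d)$, where $m\geq1$ is an integer, $1<p<\infty$ and $m/d>1/p-1/2$. Let $T$ be the embedding into $L_2$. The space $E_1$ is isometric to a closed subspace of an $L_p$ space, and $e_n(T)=O(n^{-m/d})$ [26]. If $\Upsilon$ meets $C_0$, then Lemma 2 and Theorem 1 show that rule (2) gives

$$\|T\bar w-Q_rT\bar w\|=O\big(D\,N^{-1/2-m/d}\big).$$

If $T$ instead has rank $k$, the same rule gives $O(D\|T\|2^{-cN/k})$. Neither estimate requires any regularity of $A$ or $B$ beyond maximal monotonicity, and the method is not told which case it faces.

## 5. Conclusions

For uniformly convex and uniformly smooth spaces, we have shown the following.

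1. On a UMD$^+$ domain, one method achieves a residual governed by the volume numbers of $T$, without prior information about $T$. A restarted version converges strongly to the nearest solution.
2. For every operator from such a domain into a Hilbert space with non-dense range, this determines the optimal deterministic rate for the residual of $B$, up to constant factors in the residual and in the number of calls.
3. The property UMD$^+$ of $E$ is exactly what makes self-adaptivity free on all closed subspaces of $L_2(E)$.

The constants have not been optimized, and outside subspaces of $L_p$ the selection rule is only shown to exist. Our lower bounds do not cover randomized methods, variable resolvent parameters or non-Hilbert range spaces.
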